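# Maximum Principle for Equality State Constraints without the Rank Condition on the Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a nondegenerate Pontryagin maximum principle for smooth problems with a state constraint $G(x,t)=0$, where $G_x$ has full rank. The derivative with respect to the control of the differentiated constraint $\Gamma=G_xf+G_t$ need not have full rank. We assume instead an averaged error bound near the optimal control. For data twice differentiable in the control and a smoothly described control set, this bound follows from a condition on the index of $\Gamma_{uu}$, which can hold even if $\Gamma_u$ vanishes along the whole optimal process. For $\Gamma=\gamma(u)-y(x,t)$ with $\gamma\in C^2$ and interior controls, the bound is also necessary for the principle to hold in all problems with the given $\gamma$.

## 1. SETTING OF THE PROBLEM AND BASIC DEFINITIONS

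We study the problem

$$
\begin{gathered}
K_0(p)+\int_{t_1}^{t_2}f_0(x,u,t)\,dt\to\min,\qquad \dot x=f(x,u,t),\qquad u(t)\in U,\\
G(x,t)=0,\qquad K_1(p)\le0,\qquad K_2(p)=0,\qquad p=(x(t_1),t_1,x(t_2),t_2).
\end{gathered}\tag{1}
$$

Here $x\in\mathbb R^n$, the set $U\subseteq\mathbb R^m$ is closed, and $G$ takes values in $\mathbb R^k$. The times $t_1<t_2$ are free, and controls are measurable and essentially bounded. We write $z=(x,t)$, $p=(z_1,z_2)$, $f(z,u)$, and so on. Throughout the paper, $K_j,f_0,f\in C^1$, $G\in C^2$, and $\operatorname{rank}G_x=k$ on $M=\{z:G(z)=0\}$. The following assumption is used only where it is mentioned.

**Assumption S.** The second derivatives of $f_0$ and $f$ with respect to $u$ exist and are continuous in $(z,u)$.

Letter subscripts $x,t,z,u$ denote partial derivatives, and multipliers are row vectors. We write $B(u,\rho)$ for a closed ball, $N_U$ for the limiting normal cone [2], and $\operatorname{conv}$ for the convex hull without closure. The *index* of a quadratic form is the largest dimension of a subspace on which it is negative definite. Put

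$$
\Gamma(z,u)=G_x(z)f(z,u)+G_t(z),\qquad U(z)=\{u\in U:\Gamma(z,u)=0\},
$$

$$
C=\{p\in M\times M: K_1(p)\le0,\ K_2(p)=0\},\qquad \Phi(z,u)=(f_0(z,u),f(z,u),u).
$$

Arutyunov and Karamzin [1] obtained a nondegenerate maximum principle for (1). Their main hypothesis is that

$$
\nu\Gamma_u(z,u)\notin N_U(u)\qquad\forall\,\nu\in\mathbb R^k\setminus\{0\}\tag{2}
$$

for all $z$ on the optimal trajectory and all $u\in U(z)$. This forces $\operatorname{rank}\Gamma_u=k$. We replace (2) with a weaker property.

**Definition 1.** A point $(\bar z,\bar u)$ with $\bar z\in M$ and $\bar u\in U(\bar z)$ is *regular in the mean* if there is a number $\kappa$ with the following property. For every $(z,u)\in M\times U$ sufficiently close to $(\bar z,\bar u)$, there is a finitely supported probability measure $\sigma$ on $U(z)\cap B(u,1)$ such that

$$
\Big|\int\Phi(z,w)\,d\sigma(w)-\Phi(z,u)\Big|+\int|w-u|^2\,d\sigma(w)\le\kappa\,|\Gamma(z,u)|.\tag{3}
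$$

If only Dirac measures are allowed, this is the local error bound

$$
\operatorname{dist}(u,U(z))\le\mathrm{const}\,|\Gamma(z,u)|.\tag{4}
$$

Definition 1 lets the distance in (4) be of order $|\Gamma|^{1/2}$, provided that the displacements cancel on average. For instance, if $\Gamma=u_1u_2-\zeta$, $u=0$, and $\zeta>0$, one places equal masses at $\pm(\sqrt\zeta,\sqrt\zeta)$. Section 3 gives sufficient conditions in terms of derivatives, and (2) is one of them.

Let $(p^*,x^*,u^*)$ be an admissible process on $T=[t_1^*,t_2^*]$. Put $z^*(t)=(x^*(t),t)$ and $U(t)=U(z^*(t))$. Let $\Omega(t)$ consist of those $u\in U(t)$ for which $(z^*(t),u)$ is regular in the mean. The set $\Omega=\{(u,t):t\in T,\ u\in\Omega(t)\}$ is relatively open in the closed set $\{(u,t):t\in T,\ u\in U(t)\}$.

Let $Z_0$ be the closure in measure of the graph of $u^*$, a notion due to Dubovitskii and Milyutin (see [3]). Thus $(u,t)\in Z_0$ if every neighborhood of $(u,t)$ contains $(u^*(s),s)$ for a set of $s$ of positive measure. The set $Z_0$ is compact, projects onto $T$, and contains $(u^*(t),t)$ for almost all $t$.

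**Definition 2.** The process is *regular in the mean* if $Z_0\subseteq\Omega$.

## 2. MAXIMUM PRINCIPLE

As in [1], let

$$
\bar H(z,u,\psi,\mu,\lambda^0)=\psi f(z,u)-\mu\Gamma(z,u)-\lambda^0f_0(z,u).
$$

Omitted arguments take their values along the process and its multipliers, as in $\bar H(u,t)$ and $\bar H(t)$.

**Definition 3.** The process *satisfies the maximum principle* if there are a number $\lambda^0\ge0$, absolutely continuous functions $\psi:T\to\mathbb R^n$ and $h:T\to\mathbb R$, and a function $\mu\in L_\infty(T;\mathbb R^k)$ such that

$$
\lambda^0>0\quad\text{or}\quad\psi(t)\notin\operatorname{im}G_x^*(t)\ \ \forall t\in T,\tag{5}
$$

$$
\dot\psi=-\bar H_x(t),\qquad \dot h=\bar H_t(t),\qquad h(t)=\bar H(t)\quad\text{for a.a. }t,\tag{6}
$$

$$
(\psi(t_1^*),-h(t_1^*),-\psi(t_2^*),h(t_2^*))\in\lambda^0K_0'(p^*)+N_C(p^*),\tag{7}
$$

$$
\max_{u\in\operatorname{cl}\Omega(t)}\bar H(u,t)=h(t)\quad\forall t\in T,\tag{8}
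$$

$$
\bar H_u(t)\in\operatorname{conv}N_U(u^*(t))\quad\text{for a.a. }t.\tag{9}
$$

Put $c(t)=k-\operatorname{rank}\Gamma_u(t)$.

**Theorem 1.** *An optimal process of problem (1) that is regular in the mean satisfies the maximum principle.*

*Under Assumption S, the multipliers can be chosen with the following additional property. For almost all $t$ with $u^*(t)\in\operatorname{int}U$, the vector $\mu(t)$ is a convex combination of vectors for each of which $\bar H_u=0$ and the index of $-\bar H_{uu}$ on $\ker\Gamma_u(t)$ is at most $\max\{c(t)-1,0\}$. In particular, for those of these $t$ at which $c(t)\le1$, the Legendre condition $\bar H_{uu}(t)\le0$ holds on $\ker\Gamma_u(t)$.*

**Remark 1.** Theorem 1 contains Theorems 1 and 2 of [1]. Under their hypotheses, $\Omega(t)=U(t)$ by Theorem 2(a) below. Moreover, for terminal constraints that are regular and coordinated with the state constraints in the sense of [1],

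$$
N_C(p^*)=\{\lambda^1K_1'(p^*)+\lambda^2K_2'(p^*):\ \lambda^1\ge0,\ \lambda^1K_1(p^*)=0\}.
$$

Then (5)–(9) are exactly the conditions of [1]. We do not need the sets $U(t)$ to be bounded.

**Remark 2.** The square-root penalty and the shift of multipliers used below are taken from [1], and the change of time is classical (see [4]). The new step is to bound $\mu$ by integrating the maximum condition of a penalized problem against $\sigma$. This requires a perturbation that is smooth in $u$, so we use the Borwein–Preiss principle in place of Ekeland's.

**Proof of Theorem 1.** The proof uses Lemmas 1 and 2 of Section 4.

*Step 1. Reformulation.* Near the curve $z^*$, define the $C^1$ mappings

$$
D=G_x^*(G_xG_x^*)^{-1},\qquad P=I-DG_x,\qquad g=(f-D\Gamma,\,1)=(Pf-DG_t,\,1).
$$

Then $|\psi P|=\operatorname{dist}(\psi,\operatorname{im}G_x^*)$ and $G'(z)g(z,u)\equiv0$. For $\Psi=(\psi,-h)$, put

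$$
\mathcal H=\Psi g-\lambda^0f_0=\psi Pf-\lambda^0f_0-\psi DG_t-h.\tag{10}
$$

Choose a linear map $\pi$ such that $p\mapsto(\pi p,G(z_1),G(z_2))$ is a diffeomorphism on a neighborhood of a closed ball $B$ centered at $p^*$. Put $C_0=\pi(C\cap B)$. A point $p\in B\cap(M\times M)$ belongs to $C$ if and only if $\pi p\in C_0$. Hence

$$
N_C(p^*)=\{\alpha\pi+(\beta_1G'(z_1^*),\beta_2G'(z_2^*)):\ \alpha\in N_{C_0}(\pi p^*),\ \beta_1,\beta_2\in\mathbb R^k\}.\tag{11}
$$

Let $\delta_0\le1$ be a number $\delta$ given by Lemma 1 for $Z_0$ and $\rho=1$. Take it so small that $g$ is defined near the closed $\delta_0$-tube around $z^*$ and the terminal vectors of curves in this tube lie in $B$. Let $\kappa_0$ be the constant given by Lemma 1 for $Z_0$ and $\rho=\delta_0/4$.

Let $\Lambda(s,\psi,\lambda^0)$ be the set of $r\in\mathbb R^k$ such that, at the point $(z^*(s),u^*(s))$,

$$
|r|\le4\kappa_0(\lambda^0+|\psi P|),\qquad \mathcal H_u-r\Gamma_u\in N_U(u^*(s)).
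$$

If S holds and $u^*(s)\in\operatorname{int}U$, we also require the index of $-(\mathcal H-r\Gamma)_{uu}$ on $\ker\Gamma_u(s)$ to be at most $\max\{c(s)-1,0\}$. For fixed $s$, the mapping $\Lambda$ is locally bounded and has closed graph. By Carathéodory's theorem, the same is true of $\operatorname{conv}\Lambda$.

Fix a compact set $Z$ with $Z_0\subseteq Z\subseteq\Omega$. In Steps 2–4 we find $\lambda^0\ge0$, a Lipschitz function $\Psi$, and a bounded measurable function $r$ that satisfy (5), (7) and, for almost all $s$,

$$
\dot\Psi=-\mathcal H_z(s)+r\Gamma_z(s),\qquad r(s)\in\operatorname{conv}\Lambda(s,\psi(s),\lambda^0),\qquad \mathcal H(s)=0,\tag{12}
$$

$$
\mathcal H(u,s)\le0\quad\text{whenever }(u,s)\in Z.\tag{13}
$$

We need two observations. Differentiation of $G'g\equiv0$ gives $\frac d{ds}G'(z^*(s))=-G'g_z(s)$. Together with (11), this shows that (5), (7), (12), (13) are invariant under the shifts $\Psi\mapsto\Psi-bG'(z^*(s))$, $b\in\mathbb R^k$.

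Next, for any solution of (12),

$$
\lambda^0=0,\quad\psi(\tau)=bG_x(\tau)\ \text{ for some }\tau\quad\Longrightarrow\quad\Psi(s)\equiv bG'(z^*(s)).\tag{14}
$$

Indeed, after a shift we may assume $b=0$. By (12), $|\dot\psi|\le\mathrm{const}\,|\psi|$, so $\psi\equiv0$. Then $\mathcal H(s)=0$ gives $h\equiv0$.

*Step 2. The penalized problem.* Let $\delta\le\delta_0$ be given by Lemma 1 for $Z$ and $\rho=1$. Write $Z^\delta$ for the closed $\delta$-neighborhood of $Z$. Choose a smooth function $\chi(u,s)$ with values in $[0,1]$ such that

$$
\chi=0\ \text{ on }Z\cup Z_0^{\delta_0/2},\qquad \chi=1\ \text{ outside }Z^\delta\cup Z_0^{\delta_0}.
$$

Then a measure satisfying (3), with one constant $\kappa$, exists whenever

$$
s\in T,\quad z\in M,\quad |z-z^*(s)|\le\delta,\quad u\in U,\quad\chi(u,s)<1.\tag{15}
$$

All these measures are supported in the compact set $V=U\cap B(0,\,3+\max_Z|u|)$.

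On the fixed interval $T$, consider the system

$$
\frac{dz}{ds}=v\,g(z,u),\qquad z(t_1^*)=z_1\in M,\qquad u\in V,\quad v\in[1/2,2].
$$

Its trajectories stay in $M$. Let $\mathcal A$ be the set of triples $\omega=(z_1,u(\cdot),v(\cdot))$ whose trajectories exist on $T$ and satisfy $|z(s)-z^*(s)|\le\delta$. By Gronwall's inequality, $\mathcal A$ is closed in the Hilbert space $\mathbb R^{n+1}\times L_2\times L_2$, and the trajectory depends continuously on $\omega$ in the uniform norm. The set $\mathcal A$ is bounded and contains $\omega^*=(z_1^*,u^*,1)$.

Put $J(\omega)=K_0(p)+\int_Tvf_0\,ds$, $\varepsilon_i=1/i$, and

$$
S_i(\omega)=\Big[\big((J(\omega)-J(\omega^*)+\varepsilon_i)^+\big)^2+\operatorname{dist}^2(\pi p,C_0)+\int_T|\Gamma(z,u)|^2ds\Big]^{1/2},
$$

$$
F_i(\omega)=S_i(\omega)+\Theta\int_T\chi(u(s),s)\,ds.
$$

The constant $\Theta>0$ is chosen below. We have $F_i(\omega^*)=\varepsilon_i$. Also $S_i>0$ on $\mathcal A$: if $S_i(\omega)=0$, then the bi-Lipschitz change of variable $t=t(s)$ turns $\omega$ into an admissible process of (1) with cost below the optimal one.

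We use the Borwein–Preiss principle in the following form. If $F\ge0$ is continuous on a closed bounded subset $\mathcal A$ of a Hilbert space and $F(\omega^*)\le\varepsilon$, then there are $\bar\omega\in\mathcal A$ and $\hat\omega\in\operatorname{cl}\operatorname{conv}\mathcal A$ such that $\|\bar\omega-\omega^*\|^2\le2\sqrt\varepsilon$ and $\bar\omega$ minimizes $F+\sqrt\varepsilon\,\|\cdot-\hat\omega\|^2$ on $\mathcal A$. This is [5, Th. 2.5.2] with the squared norm as gauge and the weights $2^{-j-1}\sqrt\varepsilon$, $j\ge0$.

Applying it to $F_i$, we obtain minimizers $\omega_i$, with controls $u_i,v_i$ and trajectories $z_i$, and centers $\hat\omega_i=(\hat z_i,\hat u_i,\hat v_i)$. The functions $\hat u_i,\hat v_i$ are uniformly essentially bounded. Along a subsequence, $z_i\to z^*$ uniformly and $(u_i,v_i)\to(u^*,1)$ almost everywhere. In particular, the tube constraint is inactive for large $i$.

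Let $y_i\in C_0$ be a nearest point to $\pi p_i$. The point $\omega_i$ remains a minimizer if $\operatorname{dist}(\pi p,C_0)$ is replaced with $|\pi p-y_i|$. Near $\omega_i$, the resulting cost is a $C^1$ function of the endpoints and of integrals. From now on, write $S_i$ for $S_i(\omega_i)$, and put

$$
\lambda_i=\frac{(J(\omega_i)-J(\omega^*)+\varepsilon_i)^+}{S_i},\qquad \alpha_i=\frac{\pi p_i-y_i}{S_i}\in N_{C_0}(y_i),\qquad r_i(s)=\frac{\Gamma(z_i(s),u_i(s))}{S_i}.
$$

Then

$$
\lambda_i^2+|\alpha_i|^2+\|r_i\|_{L_2}^2=1.\tag{16}
$$

Apply the classical maximum principle for a problem with free right endpoint [6, Ch. 6]. It gives an absolutely continuous function $\Psi_i=(\psi_i,-h_i)$ and a vector $\beta_i$ with

$$
\dot\Psi_i=-v_i(\mathcal H_i)_z(s)+r_i(\Gamma_i)_z(s),\tag{17}
$$

$$
(\Psi_i(t_1^*),-\Psi_i(t_2^*))=\lambda_iK_0'(p_i)+\alpha_i\pi+\big(\beta_iG'(z_i(t_1^*))+2\sqrt{\varepsilon_i}\,(z_i(t_1^*)-\hat z_i),\ 0\big),\tag{18}
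$$

such that, for almost all $s$, the pair $(u_i(s),v_i(s))$ maximizes

$$
v\mathcal H_i(u,s)-\frac{|\Gamma_i(u,s)|^2}{2S_i}-\Theta\chi(u,s)-\sqrt{\varepsilon_i}\,\big(|u-\hat u_i(s)|^2+|v-\hat v_i(s)|^2\big)\tag{19}
$$

over $V\times[1/2,2]$. The subscript $i$ on $\mathcal H$ and $\Gamma$ means evaluation at $z_i(s),\Psi_i(s),\lambda_i$, and also at $u_i(s)$ when $u$ is omitted.

Relations (16), (17) and the right-endpoint part of (18) bound $\Psi_i$ uniformly. Thus $|v\mathcal H_i(u,s)|\le N_0$ on $V\times[1/2,2]\times T$, where $N_0$ depends on neither $i$ nor $\Theta$. We may therefore take $\Theta=2N_0+1$ from the outset.

*Step 3. Bounds for $r_i$.* Let $u\in U(s)$ and $\chi(u,s)=0$. By (3) and (15), there is $w\in U(z_i(s))\cap V$ with $|w-u|^2\le\mathrm{const}\,\|z_i-z^*\|_\infty$. Comparing $(u_i,v_i)$ with $(w,v)$ in (19), we get

$$
v\mathcal H_i(u,s)+\Theta\chi(u_i(s),s)\le v_i(s)\mathcal H_i(s)+o(1),\tag{20}
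$$

where $o(1)$ is uniform in $u$, $v$, and almost all $s$. The choice $u=u^*(s)$ shows that, for all large $i$, we have $\chi(u_i(s),s)<1$ almost everywhere.

Hence a measure $\sigma$ satisfying (3) exists at $(z_i(s),u_i(s))$. Compare $(u_i,v_i)$ with $(w,v_i)$ in (19) and integrate with respect to $\sigma(dw)$. Since $\Gamma_i(\cdot,s)$ vanishes on the support of $\sigma$,

$$
\begin{aligned}
\frac{|\Gamma_i(s)|^2}{2S_i}\le{}&v_i\Big[\mathcal H_i(s)-\int\mathcal H_i(w,s)\,d\sigma\Big]+\Theta\Big[\int\chi(w,s)\,d\sigma-\chi(u_i,s)\Big]\\
&+\sqrt{\varepsilon_i}\,\Big[\int|w-\hat u_i|^2d\sigma-|u_i-\hat u_i|^2\Big].
\end{aligned}\tag{21}
$$

By (3) and (10), the first term on the right is at most $2\kappa(\lambda_i+|\psi_iP(z_i)|)\,|\Gamma_i(s)|$. Inequality (3) controls both $\int(w-u_i)\,d\sigma$ and $\int|w-u_i|^2d\sigma$. By Taylor's formula, the other two brackets are therefore at most $\mathrm{const}\,|\Gamma_i(s)|$. Dividing by $|\Gamma_i(s)|$ where it is nonzero, we find that the $r_i$ are bounded in $L_\infty$. The argument is pointwise in $s$, so no measurable choice of $\sigma$ is needed.

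Pass to a subsequence along which $\lambda_i\to\lambda^0$, $\alpha_i\to\alpha$, $\beta_i\to\beta$, $\Psi_i\to\Psi$ uniformly, and $r_i\to r$ weakly in $L_2$. The $\beta_i$ are bounded because $G'$ has full rank.

For almost every fixed $s$ and all sufficiently large $i$, Lemma 1 lets us take in (21) a measure on $B(u_i(s),\delta_0/4)\subseteq B(u^*(s),\delta_0/2)$ with the constant $\kappa_0$. The bracket containing $\chi$ then vanishes, and

$$
\limsup_{i\to\infty}|r_i(s)|\le4\kappa_0(\lambda^0+|\psi(s)P(s)|).\tag{22}
$$

*Step 4. Passage to the limit.* Equation (17) gives the differential equation in (12). Relations (18) and (11) give (7). From (20), for almost all $s$, we obtain $v\mathcal H(u,s)\le\mathcal H(s)$ for all $v\in[1/2,2]$ and all $u\in U(s)$ with $\chi(u,s)=0$. Taking first $u=u^*(s)$, we conclude that

$$
\mathcal H(s)=0,\qquad\mathcal H(u,s)\le0\quad\text{if }u\in U(s),\ \chi(u,s)=0.\tag{23}
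$$

This includes (13).

Let us show that, for almost all $s$, every limit point $\bar r$ of the sequence $r_i(s)$ lies in $\Lambda(s,\psi(s),\lambda^0)$. The required bound is (22). Near $u^*(s)$, the function $\chi(\cdot,s)$ vanishes and $V$ coincides with $U$. Hence (19) gives

$$
v_i(\mathcal H_i)_u(s)-r_i(\Gamma_i)_u(s)-2\sqrt{\varepsilon_i}\,(u_i-\hat u_i)\in N_U(u_i(s))
$$

for large $i$. Since $N_U$ has closed graph, $\mathcal H_u(s)-\bar r\Gamma_u(s)\in N_U(u^*(s))$.

Suppose also that S holds and $u^*(s)\in\operatorname{int}U$. For $u$ near $u^*(s)$, integrate the inequality in (23) against the measure that Lemma 1 provides at $(z^*(s),u)$ for $\rho=\delta_0/4$. This gives $\mathcal H(u,s)\le\mathrm{const}\,|\Gamma(u,s)|$. Lemma 2 now applies to

$$
\varphi_i(u)=v_i(s)\mathcal H_i(u,s)-\sqrt{\varepsilon_i}\,|u-\hat u_i(s)|^2,\qquad\gamma_i(u)=\Gamma_i(u,s),
$$

and yields the index bound. Thus $\bar r\in\Lambda$.

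By Mazur's lemma, $r(s)$ lies almost everywhere in the convex hull of the compact set of limit points of $r_i(s)$. This completes the proof of (12).

Suppose that (5) fails. Then $\lambda^0=0$, and $\Psi=bG'$ by (14), so $\psi P\equiv0$. By (22) and dominated convergence, $\|r_i\|_{L_2}\to0$. Hence $|\alpha|=1$ by (16). The limit of (18) reads

$$
\alpha\pi+\big((\beta-b)G'(z_1^*),\ bG'(z_2^*)\big)=0,
$$

which contradicts the choice of $\pi$. So (5) holds.

*Step 5. Exhaustion of $\Omega$.* Write $\Omega$ as an increasing union of compact sets $Z_j\supseteq Z_0$, and take the multipliers constructed for each $Z_j$. By a shift, (5), and a rescaling, we may assume that each of them satisfies

$$
\psi(t_1^*)=\psi(t_1^*)P(t_1^*),\qquad\lambda^0+|\psi(t_1^*)|=1.\tag{24}
$$

The constant $\kappa_0$ does not depend on $j$. Therefore (12) and Gronwall's inequality bound $\psi$ and $r$ uniformly in $j$, and $\mathcal H(s)=0$ then bounds $h$. Passing to the limit as above, we obtain multipliers satisfying (7), (12), (24), and (13) with $\Omega$ in place of $Z$. Condition (5) follows from (14) and (24).

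Put $\mu=r+\psi D$. At $z=z^*(t)$, the functions $\mathcal H-r\Gamma$ and $\bar H-h$ of $u$ coincide. Their derivatives in $z$ also coincide along the process, since $\Gamma=0$ there. Thus (12) gives (6), (9), and the second assertion of the theorem.

It remains to prove (8) at every $t$. Let $(u,t)\in\Omega$, and let $s\to t$ through the full-measure set on which (13) holds. Definition 1, applied at $(z^*(s),u)$, gives points $w_s\in U(s)$ with $w_s\to u$. Since $\Omega$ is relatively open, $\mathcal H(w_s,s)\le0$ for such $s$ close to $t$. Hence $\mathcal H(u,t)\le0$, and this inequality extends to $\operatorname{cl}\Omega(t)$. By continuity, $\mathcal H=0$ on $Z_0$, which projects onto $T$. So the maximum in (8) is attained and equals $h(t)$. ∎

As an example, take a parameter $\beta\in\mathbb R$ and the problem

$$
\int_0^1\big(\tfrac12|u|^2+\beta\zeta\big)dt\to\min,\qquad\dot\xi=u_1u_2-\zeta,\qquad\dot\zeta=u_3,\qquad\xi\equiv0,\qquad\zeta(0)=\zeta(1)=0,
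$$

with $U=\mathbb R^3$. Along the zero process, $\Gamma_u\equiv0$ and $\Gamma_\zeta=-1$, while $\operatorname{dist}(0,U(z))=\sqrt{2|\zeta|}$. So (2) and (4) fail at every instant. Nevertheless, every admissible process is regular in the mean, by Theorem 2(b) below.

For the zero process, (9) gives $\psi_\zeta=0$. By (5) we may take $\lambda^0=1$, and (6) gives $\mu-\psi_\xi=\beta$. Thus $\bar H(u,t)=-\beta u_1u_2-\frac12|u|^2$, and the Legendre condition says that $|\beta|\le1$. This is exactly the range in which the zero process is optimal, because minimization over $u_1,u_2$ reduces the cost to $\int_0^1(|\zeta|+\beta\zeta+\frac12\dot\zeta^2)\,dt$.

Weaker forms of first-order regularity were studied by Arutyunov, Karamzin, and Pereira [7, 8]. The idea of imposing regularity only near the optimal control, and of maximizing over the closure of the regular points, comes from that line of work. Clarke and de Pinho [9] and Li and Ye [10, 11] treat mixed constraints under conditions that make the admissible control set pseudo-Lipschitz in the state. The conditions of Li and Ye allow $\Gamma_u$ to lose rank, but they require $\nu\Gamma_x=0$ whenever $\nu\Gamma_u=0$, and for the smooth problem (1) they imply (4). None of these hypotheses holds in the example. On the other hand, [9–11] admit nonsmooth data, which we do not consider.

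The papers [3, 12, 13] deal with irregular mixed constraints of inequality type. In [3, 13] the multipliers include measures or charges and there is no maximum condition, while in [12] the constraint is linear in the control.

## 3. THE CASE OF DEFICIENT RANK

We now show how to verify Definition 1 from the derivatives at a single point. For an interior point of $U$, the hypothesis in (b) below is Agrachev's sufficient condition for openness of a smooth mapping [14, Ch. 20]. It is close to Arutyunov's 2-normality [4].

**Theorem 2.** *Let $\bar z\in M$ and $\bar u\in U(\bar z)$. The point $(\bar z,\bar u)$ is regular in the mean in each of the following cases, where all derivatives are taken at this point.*

*(a) Condition (2) holds.*

*(b) Assumption S holds. Near $\bar u$ we have $U=\{u:q(u)\le0\}$, where $q:\mathbb R^m\to\mathbb R^l$ is of class $C^2$, $q(\bar u)=0$, and $\operatorname{rank}q'=l$; the case $l=0$ is allowed. Put*

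$$
A=\begin{pmatrix}\Gamma_u\\ q'\end{pmatrix},\qquad c=k+l-\operatorname{rank}A.
$$

*For all $\nu\ne0$ and $\eta\ge0$ with $\nu\Gamma_u+\eta q'=0$, the form $\nu\Gamma_{uu}+\eta q''$ has index at least $c$ on $\ker A$.*

**Proof.** Suppose that the point is not regular in the mean, and take $z_i,w_i,\theta_i$ from Lemma 3. Put

$$
d_i=|\Gamma(z_i,w_i)|>0,\qquad\nu_i=\Gamma(z_i,w_i)/d_i.
$$

We may assume that $\nu_i\to\nu$, where $|\nu|=1$. Since $d_i>0$, the function minimized in Lemma 3 is of class $C^1$ near $w_i$. Hence $-\nu_i\Gamma_u(z_i,w_i)-\theta_i'(w_i)\in N_U(w_i)$. In the limit, $-\nu\Gamma_u\in N_U(\bar u)$, which contradicts (a).

In case (b), $\theta_i\to0$ in $C^2$ near $\bar u$. The rows of $q'(w_i)$ are linearly independent, so the classical first- and second-order necessary conditions hold at $w_i$. They give vectors $\eta_i\ge0$ such that, at $(z_i,w_i)$,

$$
\nu_i\Gamma_u+\eta_iq'+\theta_i'=0,
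$$

$$
(\nu_i\Gamma_{uu}+\eta_iq''+\theta_i'')(e,e)+d_i^{-1}|\Pi_i\Gamma_ue|^2\ge0\qquad\forall e\in\ker q'(w_i).
$$

Here $\Pi_i$ is the orthogonal projection onto $\nu_i^\perp$. The first relation shows that $\eta_i\to\eta\ge0$ and $\nu\Gamma_u+\eta q'=0$. The last term of the second relation vanishes on the subspace

$$
E_i=\{e:\ q'(w_i)e=0,\ \Pi_i\Gamma_u(z_i,w_i)e=0\},
$$

whose codimension in $\mathbb R^m$ is at most $k+l-1$. Along a subsequence, the $E_i$ have constant dimension and converge to a subspace $E$. The form $\nu\Gamma_{uu}+\eta q''$ is nonnegative on $E$.

For $e\in E$, we have $q'e=0$, the vector $\Gamma_ue$ is parallel to $\nu$, and $\nu\Gamma_ue=-\eta q'e=0$. So $E\subseteq\ker A$, and its codimension in $\ker A$ is at most $k+l-1-\operatorname{rank}A=c-1$. The index is therefore at most $c-1$, a contradiction. ∎

Next we show that regularity in the mean cannot be weakened for constraints in which the control and the state separate. Let $\gamma:\mathbb R^m\to\mathbb R^k$ be of class $C^2$. Call $\gamma$ *regular in the mean at $\bar u$* if the property of Definition 1 holds at $(\gamma(\bar u),\bar u)$ for

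$$
M=\mathbb R^k,\qquad U=\mathbb R^m,\qquad\Gamma(z,u)=\gamma(u)-z,\qquad\Phi(z,u)=u.
$$

The proofs of Lemmas 1 and 3 and of Theorem 2 apply to these data without change.

Let $\mathcal P(\gamma)$ be the class of problems (1) that satisfy S, have a control of the form $(u,v)$ with $v$ of any dimension, and have $\Gamma=\gamma(u)-y(x,t)$ for some function $y$. Call a process *interior* if its control takes values in a compact subset of the interior of the control set.

**Theorem 3.** *For $\gamma\in C^2$ and $\bar u\in\mathbb R^m$, the following statements are equivalent.*

*(i) The mapping $\gamma$ is regular in the mean at $\bar u$.*

*(ii) There is $\rho>0$ such that, in every problem of the class $\mathcal P(\gamma)$, every interior optimal process with $\|u^*-\bar u\|_\infty\le\rho$ satisfies the maximum principle.*

*If (i) fails, then the counterexamples to (ii) can be chosen so that (5), (6), (9) alone have no solution, even with $\mu\in L_1$.*

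*If $\operatorname{rank}\gamma'(\bar u)=k-1$ and $\nu\gamma'(\bar u)=0$, $\nu\neq0$, then (i) and (ii) are also equivalent to the following statement.*

*(iii) The form $\nu\gamma''(\bar u)$ takes both signs on $\ker\gamma'(\bar u)$.*

**Proof.** Assume (i). Then $\gamma$ is regular in the mean at all points of some ball $B(\bar u,\rho)$. Localize the measures as in Lemma 1 and leave $v$ unchanged, so that their supports lie in the control set. By S and Taylor's formula, the bounds on the first two moments give (3) for $f_0$ and $f$ as well. Theorem 1 yields (ii).

Now suppose that (i) fails, and fix $\rho\in(0,1/4)$. Lemma 3 gives points $w_i\to\bar u$ and $z_i\ne\gamma(w_i)$, and quadratic polynomials $\theta_i$ with coefficients tending to zero, such that $w_i$ minimizes $|\gamma-z_i|+\theta_i$ on $B(\bar u,1/2)$. Put

$$
d_i=|\gamma(w_i)-z_i|,\qquad\nu_i=(\gamma(w_i)-z_i)/d_i.
$$

The inequality $|\gamma-z_i|\le(|\gamma-z_i|^2+d_i^2)/(2d_i)$ shows that, on this ball,

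$$
\theta_i(u)-\theta_i(w_i)+\nu_i(\gamma(u)-\gamma(w_i))+\frac{|\gamma(u)-\gamma(w_i)|^2}{2d_i}\ge0.\tag{25}
$$

Fix smooth functions $\tilde b_i:\mathbb R\to[0,1]$ with disjoint supports in $(0,1)$, and smooth functions $b_i\ge0$ such that $\int b_i\,dt=1$ and $\tilde b_i=1$ on $\operatorname{supp}b_i$. For $\zeta\in\mathbb R^k$, put

$$
u^*(t)=\bar u+\sum_i\tilde b_i(t)(w_i-\bar u),\qquad a(t)=\sum_ia_i\tilde b_i(t),
$$

$$
f_0=\sum_ib_i(t)\Big[\theta_i(u)-\theta_i(w_i)+a_i\nu_i\zeta+\frac{a_i^2|\zeta|^2}{2d_i}\Big].
$$

Here we first replace $(w_i,z_i,\theta_i)$ with a sufficiently fast subsequence and then choose the numbers $a_i>0$ sufficiently small. This makes all three series converge in $C^\infty$ on bounded sets and ensures $\|u^*-\bar u\|_\infty\le\rho$. The problem

$$
\begin{gathered}
\int_0^1f_0\,dt\to\min,\qquad\dot\xi=\gamma(u)-\gamma(u^*(t))-a(t)\zeta,\qquad\dot\zeta=v,\\
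G=\xi=0,\qquad|u-\bar u|\le\tfrac12,\qquad|v|\le1
\end{gathered}
$$

belongs to $\mathcal P(\gamma)$. Every admissible process satisfies $\gamma(u)-\gamma(w_i)=a_i\zeta$ almost everywhere on $\operatorname{supp}b_i$, so its cost is nonnegative by (25). The interior process $\xi=\zeta=0$, $u=u^*$, $v=0$ has zero cost and is therefore optimal.

Suppose that (5), (6), (9) hold for this process. Condition (9) gives $\psi_\zeta\equiv0$, and so $\lambda^0>0$ by (5). The adjoint equations show that $\psi_\xi$ is constant and that

$$
\mu(t)=\psi_\xi+\lambda^0b_i(t)\nu_i\quad\text{for a.a. }t\in\operatorname{supp}b_i.
$$

Since $|\nu_i|=1$ and $\int b_i\,dt=1$ for all $i$, the function $\mu$ is not integrable. Thus (ii) fails, in the stronger sense stated in the theorem.

Finally, let the rank be $k-1$ and $|\nu|=1$. Theorem 2(b) with $l=0$ and $c=1$ shows that (iii) implies (i). If (iii) fails, we may assume that $\nu\gamma''(\bar u)\ge0$ on $\ker\gamma'(\bar u)$. Consider small solutions $e$ of

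$$
\gamma(\bar u+e)=\gamma(\bar u)-\tau\nu,\qquad\tau>0.
$$

Projection onto $\operatorname{im}\gamma'(\bar u)$ gives $\operatorname{dist}(e,\ker\gamma'(\bar u))=O(|e|^2)$. Multiplication by $\nu$ then gives $\tau\le o(|e|^2)$. But (i) would provide solutions with $|e|^2\le\kappa\tau$ for all small $\tau$. Hence (i) fails. ∎

**Remark 3.** For $c\ge2$ we do not claim that the condition of Theorem 2(b) is necessary. However, the threshold $c$ cannot be lowered to $c-1$ for any $c\geq 1$. For $c=1$ this follows from Theorem 3.

For $c=k\ge2$, let $u$ consist of a scalar $s$ and vectors $v,a_j,b_j\in\mathbb R^{k-1}$, $1\le j<k$. With superscripts denoting coordinates, put

$$
\gamma^j=sv^j+|a_j|^2-|b_j|^2\quad(j<k),\qquad\gamma^k=\sum_{j<k}(|a_j|^2+|b_j|^2)-|v|^2.
$$

Then $\gamma'(0)=0$, and every form $\nu\gamma''$ with $\nu\ne0$ has index at least $k-1$. Indeed, it is negative definite on the block $v$ if $\nu^k>0$, and on one of the blocks $a_j,b_j$ otherwise. At a point $(s,0,\dots,0)$ with $s\ne0$, the rank is $k-1$ and (iii) fails. Regularity in the mean is an open property, so (i) and (ii) fail at the origin.

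## 4. APPENDIX

Here we prove the three finite-dimensional lemmas used above.

**Lemma 1.** *Let $Z\subseteq\Omega$ be compact and $0<\rho\le1$. There are $\delta,\kappa>0$ such that (3) holds with a measure supported in $U(z)\cap B(u,\rho)$ whenever*

$$
s\in T,\qquad(z,u)\in M\times U,\qquad|z-z^*(s)|\le\delta,\qquad\operatorname{dist}((u,s),Z)\le\delta.
$$

**Proof.** For $\rho=1$, cover the compact set $\{(z^*(t),u):(u,t)\in Z\}$ with finitely many neighborhoods from Definition 1.

For $\rho<1$, decrease $\delta$ so that $\kappa|\Gamma(z,u)|\le\rho^2/2$. By Chebyshev's inequality, the mass $\vartheta$ of $\sigma$ outside $B(u,\rho)$ satisfies $\vartheta\le\kappa\rho^{-2}|\Gamma(z,u)|\le1/2$. The normalized restriction of $\sigma$ to $B(u,\rho)$ differs from $\sigma$ by $2\vartheta$ in total variation. The integrands in (3) are uniformly bounded, so this restriction satisfies (3) with a larger constant. ∎

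**Lemma 2.** *Let scalar functions $\varphi_i$ and $\mathbb R^k$-valued mappings $\gamma_i$ converge to $\varphi$ and $\gamma$ in $C^2$ on a ball centered at $\bar u$. Assume that $\gamma(\bar u)=0$ and that $\varphi(u)\le\varphi(\bar u)+\mathrm{const}\,|\gamma(u)|$ on this ball. Let $S_i>0$, let $u_i$ maximize $\varphi_i-|\gamma_i|^2/(2S_i)$ on the ball, and let*

$$
u_i\to\bar u,\qquad r_i=\gamma_i(u_i)/S_i\to r.
$$

*Then the index of $-(\varphi-r\gamma)''(\bar u)$ on $\ker\gamma'(\bar u)$ is at most $\max\{c-1,0\}$, where $c=k-\operatorname{rank}\gamma'(\bar u)$.*

**Proof.** Put $L_i=\varphi_i-r_i\gamma_i$ and $L=\varphi-r\gamma$. The maximum property of $u_i$ can be written as

$$
L_i(u)-L_i(u_i)\le\frac{|\gamma_i(u)-\gamma_i(u_i)|^2}{2S_i}.\tag{26}
$$

Hence $L_i'(u_i)=0$ and $L'(\bar u)=0$. Suppose that the assertion is false. Then $L''(\bar u)$ is positive definite on a subspace $E\subseteq\ker\gamma'(\bar u)$ of dimension $\max\{c,1\}$.

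Let $Y=(\operatorname{im}\gamma'(\bar u))^\perp$, so that $\dim Y=c$. For large $i$, the implicit function theorem gives mappings $w_i(e)=u_i+e+n_i(e)$ on a fixed ball $B_E\subset E$ centered at zero, such that

$$
n_i(e)\perp\ker\gamma'(\bar u),\qquad n_i(0)=0,\qquad \xi_i(e):=\gamma_i(w_i(e))-\gamma_i(u_i)\in Y.
$$

They converge in $C^2$ to a mapping $w$ with $w(0)=\bar u$ and $w'(0)e=e$. The Hessian of $L\circ w$ at zero is $L''(\bar u)|_E$, and zero is a critical point of each $L_i\circ w_i$. After shrinking $B_E$, we obtain from (26) a number $\vartheta>0$ such that, for large $i$,

$$
\vartheta|e|^2\le L_i(w_i(e))-L_i(u_i)\le\frac{|\xi_i(e)|^2}{2S_i}\qquad\forall e\in B_E.\tag{27}
$$

If $c=0$, then $\xi_i\equiv0$ and (27) is impossible.

Let $c\ge1$, so that $\dim E=\dim Y$. By (27), the origin is the only zero of $\xi_i$ in $B_E$, and $\xi_i'(0)$ is invertible. Thus the Brouwer degree $\deg(\xi_i,B_E,0)$ equals $\pm1$.

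The limit mapping $\xi=\gamma\circ w$ has the form $\xi(e)=Q(e)+o(|e|^2)$ with a quadratic mapping $Q:E\to Y$. The first inequality in (27) and the hypothesis on $\varphi$ give

$$
\vartheta|e|^2\le L(w(e))-L(\bar u)\le\mathrm{const}\,|\xi(e)|.
$$

So $\xi$ and $Q$ vanish only at the origin. Consequently $\xi_i$, $\xi$, and $Q$ have the same degree for large $i$. The degree of $Q$ is even, because the preimages of a small nonzero regular value come in pairs $\pm e$. This is a contradiction. ∎

**Lemma 3.** *Let $\bar z\in M$ and $\bar u\in U(\bar z)$, and suppose that $(\bar z,\bar u)$ is not regular in the mean. Then there are points $(z_i,w_i)\to(\bar z,\bar u)$ in $M\times U$ and functions*

$$
\theta_i(w)=\ell_i\Phi(z_i,w)+\tau_i|w|^2,\qquad\ell_i\to0,\quad\tau_i\to0,
$$

*such that $\Gamma(z_i,w_i)\ne0$ and $w_i$ minimizes $|\Gamma(z_i,\cdot)|+\theta_i$ on $U\cap B(\bar u,1/2)$.*

**Proof.** Choose points $(z_i,u_i)\to(\bar z,\bar u)$ in $M\times U$ at which (3) cannot be satisfied with $\kappa=2i$. The numbers $\epsilon_i=|\Gamma(z_i,u_i)|$ tend to zero. They are positive, since otherwise the Dirac measure at $u_i$ would satisfy (3). Put

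$$
W_i=U(z_i)\cap B(u_i,1),\qquad\Phi_i(w)=\big(\Phi(z_i,w)-\Phi(z_i,u_i),\ |w-u_i|^2\big).
$$

The compact convex set $\operatorname{conv}\Phi_i(W_i)$ does not meet the ball $B(0,i\epsilon_i)$. Hence there is a unit vector $e_i$ with $e_i\Phi_i(w)>i\epsilon_i$ for all $w\in W_i$. If $W_i$ is empty, any unit vector will do.

Put $N_i=\min\{i,1/\epsilon_i\}$, so that $N_i\to\infty$. Let $w_i$ minimize

$$
e_i\Phi_i(w)+\sqrt{N_i}\,|w-u_i|^2+N_i|\Gamma(z_i,w)|\tag{28}
$$

on $U\cap B(u_i,1)$. The value of (28) at $u_i$ is $N_i\epsilon_i\le\min\{i\epsilon_i,1\}$. Therefore $w_i\notin W_i$, that is, $\Gamma(z_i,w_i)\ne0$. Since the $\Phi_i$ are uniformly bounded on these balls, it also follows that $|w_i-u_i|\to0$.

For large $i$, we have $w_i\in B(\bar u,1/2)\subseteq B(u_i,1)$. Divide (28) by $N_i$ and discard the constant terms. The terms linear in $w$ can be included in $\ell_i\Phi$, because $w$ is among the components of $\Phi$. This gives the required functions $\theta_i$. ∎

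## REFERENCES

1. Arutyunov, A.V. and Karamzin, D.Yu., Maximum Principle in an Optimal Control Problem with Equality State Constraints, *Differ. Equations*, 2015, vol. 51, no. 1, pp. 33–46.
2. Mordukhovich, B.S., *Variational Analysis and Generalized Differentiation I*, Berlin: Springer, 2006.
3. Dmitruk, A.V. and Osmolovskii, N.P., Local Minimum Principle for an Optimal Control Problem with a Nonregular Mixed Constraint, arXiv:2202.01707.
4. Arutyunov, A.V., *Optimality Conditions: Abnormal and Degenerate Problems*, Dordrecht: Kluwer, 2000.
5. Borwein, J.M. and Zhu, Q.J., *Techniques of Variational Analysis*, New York: Springer, 2005.
6. Vinter, R., *Optimal Control*, Boston: Birkhäuser, 2000.
7. Arutyunov, A.V., Karamzin, D.Yu., and Pereira, F.L., Maximum Principle in Problems with Mixed Constraints under Weak Assumptions of Regularity, *Optimization*, 2010, vol. 59, pp. 1067–1083.
8. Arutyunov, A.V. and Karamzin, D.Yu., Non-degenerate Necessary Optimality Conditions for the Optimal Control Problem with Equality-Type State Constraints, *J. Global Optim.*, 2016, vol. 64, pp. 623–647.
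9. Clarke, F. and de Pinho, M.R., Optimal Control Problems with Mixed Constraints, *SIAM J. Control Optim.*, 2010, vol. 48, pp. 4500–4524.
10. Li, A. and Ye, J.J., Necessary Optimality Conditions for Optimal Control Problems with Nonsmooth Mixed State and Control Constraints, arXiv:1512.00953.
11. Li, A. and Ye, J.J., Necessary Optimality Conditions for Implicit Control Systems with Applications to Control of Differential Algebraic Equations, arXiv:1709.01392.
12. Arutyunov, A.V. and Karamzin, D.Yu., On a Class of Control Problems with Mixed Constraints, *Differ. Uravn.*, 2023, vol. 59, no. 4, pp. 520–530.
13. Becerril, J.A. and Cortez, K.L., Nondegeneracy Conditions for Control Problems with Nonregular Mixed Constraints, arXiv:2608.13834.
14. Agrachev, A.A. and Sachkov, Yu.L., *Control Theory from the Geometric Viewpoint*, Berlin: Springer, 2004.
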